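\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{fullpage}
\newtheorem{lemma}{Lemma}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\PP}{\mathbb{P}}

\title{Establishing the identifiability of double partition mixtures by conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interpreting two dependent partitions of the same subjects requires their joint
distribution to be identifiable. Bouvet, El Kolei and Marbac showed that their double
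partition mixture is identifiable as soon as its two marginal mixtures are. We give a proof
that consists of conditioning twice. Each conditional distribution belongs to one of the
marginal families, so the assumption applies to it directly and no argument of linear
independence is needed. The same idea covers the model with dimension selection. We also
show, by a Gaussian example, that the accompanying claim of a strict decrease in
classification error is false as stated, and we give a necessary and sufficient condition
for that decrease.
\end{abstract}

\section{Introduction}

The technique of a swimmer can be described by the shape of the stroke and by the
regularity with which this shape is repeated. To study both from sensor records,
\citet{bouvet} attach to each swimmer two vectors of basis coefficients and two dependent
latent labels, one for each vector. A mixture of the same form was used by \citet{gao} to
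test whether the clusterings of two data views are independent. In both cases the joint
distribution of the labels is of direct interest, so it must be recoverable from the
distribution of the data.

The theory in \citet{bouvet} consists of three lemmas. We use the statements and the
numbering of their March 2023 preprint, and our comments concern that version only. The main
result is Lemma~1, by which identifiability passes from the two marginal mixtures to the
joint model. Lemma~3 carries it over to the model with dimension selection. Lemma~2 asserts
that, for dependent labels, using both vectors strictly reduces both classification errors.

The usual route to such identifiability results is linear independence, following
\citet{yakowitz}. It is the route of \citet{bouvet}, and even in condensed form it rests on
two auxiliary facts: the components of an identifiable mixture are linearly independent,
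and linear independence is inherited by the products of two families. For Gaussian
components one can instead invoke the identifiability of all finite Gaussian mixtures and
then sort the components into rows and columns, as \citet{tomarchio} do for a related model
with two labels. This requires more than the assumption of Lemma~1.

In this article we use neither of the two auxiliary facts, nor any external theorem on
identifiability, to prove Lemmas~1 and~3. Conditioning on the second vector changes the
weights of the first mixture and leaves its components unchanged. These new weights are
identified by assumption, and they give the distribution of the second vector given the
first label. That distribution is again an identifiable mixture, and its weights are the
quantities sought. The device of absorbing one block of variables into the mixing weights
of another is not new: it goes back to the work of \citet{teicher67} on mixtures of product
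measures, which is the closest precedent we know. Recovering the joint distribution of a
latent variable and other variables from a proxy is also the theme of \citet{kuroki}, who
proceed by matrix inversion. Our contribution is to reduce both lemmas to this device. As
for Lemma~2, it cannot be proved as stated, so we give a counterexample and a corrected
version.

Section~\ref{sec:model} recalls the model and states the results.
Section~\ref{sec:conclusion} concludes with an extension. All three lemmas are proved in
Appendix~\ref{app}.

\section{Identifiability and classification accuracy of the double partition model}
\label{sec:model}

We first treat the general mixture, and then its version with dimension selection.

\subsection{Mixture model with two dependent labels}

Let $V\in\{1,\ldots,K\}$ and $W\in\{1,\ldots,L\}$ be latent labels with
$\PP(V=k,W=\ell)=\pi_{k\ell}$. Given $(V,W)=(k,\ell)$, the observed vectors $\bY$ and $\bZ$
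are independent, with Lebesgue densities $f_k(\cdot;\balpha_k)$ and
$g_\ell(\cdot;\bbeta_\ell)$. Their joint density is
\begin{equation}\label{eq:model}
p(\by,\bz;\btheta)=\sum_{k=1}^K\sum_{\ell=1}^L
\pi_{k\ell}\,f_k(\by;\balpha_k)\,g_\ell(\bz;\bbeta_\ell),
\qquad \btheta=(\bpi,\balpha,\bbeta).
\end{equation}
As in \citet{bouvet}, the only constraints on $\bpi$ are that its entries are positive and
sum to one. We omit $\balpha_k$ and $\bbeta_\ell$ when no confusion can arise. Note that
$\bY$ and $\bZ$ are independent given $V$ alone, since $f_k$ does not depend on $\ell$.

Put $\rho_k=\sum_\ell\pi_{k\ell}$ and $\nu_\ell=\sum_k\pi_{k\ell}$. The marginal
distributions of $\bY$ and $\bZ$ range over the families
\[
\mathcal F=\Big\{\sum_{k}\rho_kf_k(\cdot;\balpha_k)\Big\}
\quad\text{and}\quad
\mathcal G=\Big\{\sum_{\ell}\nu_\ell g_\ell(\cdot;\bbeta_\ell)\Big\},
\]
parameterized by $(\brho,\balpha)$ and $(\bnu,\bbeta)$. All positive probability vectors
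$\brho$ and $\bnu$ occur, as the choice $\pi_{k\ell}=\rho_k\nu_\ell$ shows. A family is
\emph{identifiable} if distinct parameters give distinct distributions. The main result is
the following.

\begin{lemma}[\citealp{bouvet}]\label{lem:main}
If $\mathcal F$ and $\mathcal G$ are identifiable, then so is model \eqref{eq:model}.
\end{lemma}

The definition just given is the one of \citet{bouvet}. Our proofs also apply if
identifiability is understood up to label switching. In that case the components of a
mixture are distinct, since otherwise weight could be moved between two of them without
changing the distribution. Once labels have been assigned to the components by means of the
marginal distributions, no permutation therefore remains, and the weights of every mixture
of these components in $\mathcal F$ or $\mathcal G$ are unique.

We now turn to classification. Let $e_V(\bY)$ and $e_V(\bY,\bZ)$ be the error probabilities
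of the maximum a posteriori (MAP) rules for $V$ based on $\bY$ and on $(\bY,\bZ)$, and
define $e_W(\bZ)$ and $e_W(\bY,\bZ)$ likewise. Lemma~2 of \citet{bouvet} claims that
\begin{equation}\label{eq:claim}
e_V(\bY,\bZ)<e_V(\bY)\quad\text{and}\quad e_W(\bY,\bZ)<e_W(\bZ)
\end{equation}
whenever $\mathcal F$ and $\mathcal G$ are identifiable, the component densities are
continuous, and $V$ and $W$ are dependent. Consider, however, $K=L=2$ with
\begin{equation}\label{eq:counter}
f_1=g_1=\mathcal N(0,2^2),\qquad f_2=g_2=\mathcal N(0,1),\qquad
\bpi=\frac1{20}\begin{pmatrix}13&3\\3&1\end{pmatrix}.
\end{equation}
Mixtures of two univariate Gaussian distributions, with positive weights and strictly
ordered variances, are identifiable \citep{teicher63}. The labels are dependent because
$\pi_{22}=1/20\neq1/25=\rho_2\nu_2$. Since $f_2(y)/f_1(y)=2e^{-3y^2/8}\leq2$, we have
$\pi_{2\ell}f_2<\pi_{1\ell}f_1$ everywhere for $\ell=1,2$. Summing over $\ell$, with or
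without the factor $g_\ell(z)$, shows that both MAP rules for $V$ always return label~1. By
symmetry the same is true for $W$. All four errors in \eqref{eq:claim} thus equal $1/5$.
The original proof takes for granted that a set of near ties between two posterior
probabilities has positive measure, which its assumptions do not ensure.

To state a correct version, write
\[
a_k(\by)=\rho_kf_k(\by),\qquad
h_k(\bz)=\sum_\ell\frac{\pi_{k\ell}}{\rho_k}\,g_\ell(\bz),
\]
so that $h_k$ is the density of $\bZ$ given $V=k$. Let $S=\{\by:\max_m a_m(\by)>0\}$, and
let $R_k=\{\by\in S:a_k(\by)=\max_m a_m(\by)\}$ be the region where $k$ is a most probable
label given $\bY$, ties included.

\begin{lemma}\label{lem:error}
Suppose that $f_1,\ldots,f_K$ are continuous.
\begin{enumerate}
\item[(i)] We have $e_V(\bY,\bZ)\leq e_V(\bY)$, with equality if and only if
\begin{equation}\label{eq:criterion}
a_m(\by)\,h_m\leq a_k(\by)\,h_k\ \text{ almost everywhere,}\quad
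\text{for all $k$, all $m$ and all $\by\in R_k$.}
\end{equation}
\item[(ii)] Suppose also that $\mathcal G$ is identifiable and that $V$ and $W$ are
dependent. If $S$ is connected and no $R_k$ is empty, then $e_V(\bY,\bZ)<e_V(\bY)$.
\end{enumerate}
The symmetric statements hold for $W$.
\end{lemma}

For two classes and binary features, a criterion of the form \eqref{eq:criterion} is due to
\citet{duin}; see \citet[Section~2.5]{kuncheva}. Neither of the two conditions added
in~(ii) can be dropped. In \eqref{eq:counter}, $S$ is connected but $R_2$ is empty. If
instead the $f_k$ have disjoint supports, no $R_k$ is empty but both errors for $V$ are
zero. Both conditions hold for Gaussian components with a common covariance matrix and
equal proportions $\rho_k$, because $S$ is then the whole space and $R_k$ contains the mean
of $f_k$. This covers the simulation design of \citet{bouvet}.

\subsection{Parsimonious model with dimension selection}

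Split the observations into blocks $\bY=(\bY_1,\ldots,\bY_J)$ and
$\bZ=(\bZ_1,\ldots,\bZ_J)$, one for each dimension of the signal, and suppose that
\begin{equation}\label{eq:blocks}
f_k(\by;\balpha_k)=\prod_{j=1}^J\phi_j(\by_j;\balpha_{kj}),\qquad
g_\ell(\bz;\bbeta_\ell)=\prod_{j=1}^J\varphi_j(\bz_j;\bbeta_{\ell j}).
\end{equation}
The relevant dimensions form two subsets $\Omega$ and $\Gamma$ of $\{1,\ldots,J\}$. For
$j\notin\Omega$ the parameter $\balpha_{kj}$ does not depend on $k$, and for
$j\notin\Gamma$ the parameter $\bbeta_{\ell j}$ does not depend on $\ell$. A single
distribution $\phi_j$ or $\varphi_j$ is understood to determine its own parameter. This
convention is necessary for identifiability, and the original proof uses it too. One
identifiable block for each partition is then enough.

\begin{lemma}[\citealp{bouvet}]\label{lem:blocks}
Suppose that the marginal mixtures of $\bY_{j_0}$ and $\bZ_{j_1}$ are identifiable for some
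$j_0\in\Omega$ and $j_1\in\Gamma$. Then the model given by \eqref{eq:model} and
\eqref{eq:blocks} is identifiable.
\end{lemma}

\section{Conclusion}\label{sec:conclusion}

The double partition model inherits the identifiability of its margins because the
distribution of $\bY$ given an event on $\bZ$ lies in $\mathcal F$, and the distribution of
$\bZ$ given $V$ lies in $\mathcal G$. A strict gain in classification accuracy needs more
than dependence between the labels, since the second vector must be able to overturn a
decision based on the first.

The argument also extends to tables $\bpi$ with zero entries and positive margins, such as
those of nested partitions. In the proof of Lemma~\ref{lem:main}, add the words ``or an
independent fair coin shows heads'' to both conditioning events. The weights in
\eqref{eq:first} and \eqref{eq:second} become proportional to
$\rho_k+\PP(V=k,\bZ\in B)$ and to $\nu_\ell+\pi_{k\ell}$, with the known normalizing
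constants $1+\PP(\bZ\in B)$ and $1+\rho_k$. They are positive, so the two steps again give
the distribution of $(V,\bZ)$ and then $\bpi$.

\appendix
\section{Proofs}\label{app}

We call a quantity \emph{determined} if it takes the same value under any two parameters
that give the same distribution to the observations.

\begin{proof}[Proof of Lemma~\ref{lem:main}]
The marginal distributions determine $\brho$, $\balpha$ and $\bbeta$. For any Borel set $B$
with $\PP(\bZ\in B)>0$,
\begin{equation}\label{eq:first}
p(\by\mid\bZ\in B)=\sum_k\PP(V=k\mid\bZ\in B)\,f_k(\by).
\end{equation}
The weights are positive, because some $g_\ell$ gives mass to $B$ and every $\pi_{k\ell}$
is positive. This determined distribution thus lies in $\mathcal F$, so its weights are
determined. By Bayes' formula, $\PP(\bZ\in B\mid V=k)$ is determined for every such $B$,
and it is zero for all other $B$. But
\begin{equation}\label{eq:second}
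p(\bz\mid V=k)=\sum_\ell\frac{\pi_{k\ell}}{\rho_k}\,g_\ell(\bz)
\end{equation}
lies in $\mathcal G$, so its weights are determined too, and hence so is $\bpi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:error}]
(i) The joint density of $(V,\bY,\bZ)$ is $a_k(\by)h_k(\bz)$. Hence, however ties are
broken,
\[
e_V(\bY)-e_V(\bY,\bZ)=\int D(\by)\,d\by,\qquad
D(\by)=\int\max_m\{a_m(\by)h_m(\bz)\}\,d\bz-\max_m a_m(\by).
\]
The function $D$ vanishes outside $S$. Since each $h_k$ integrates to one, for
$\by\in R_k$ we have
\[
D(\by)=\int\Big[\max_m\{a_m(\by)h_m(\bz)\}-a_k(\by)h_k(\bz)\Big]d\bz,
\]
where the integrand is nonnegative. Moreover $D$ is continuous, because
$|D(\by)-D(\by')|\leq2\sum_m|a_m(\by)-a_m(\by')|$. Thus $\int D\geq0$, with equality if and
only if $D$ vanishes everywhere, which is \eqref{eq:criterion}.

(ii) Suppose that the two errors are equal. If $\by\in R_k\cap R_m$, then
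$a_k(\by)=a_m(\by)>0$, and \eqref{eq:criterion} applied in both directions gives $h_k=h_m$
almost everywhere. The union of the regions $R_k$ for which $h_k=h_1$ almost everywhere is
therefore disjoint from the union of the other regions. Both unions are closed in $S$, they
cover $S$, and the first contains $R_1\neq\emptyset$. As $S$ is connected, the second is
empty. As no $R_k$ is empty, all the $h_k$ define the same member of $\mathcal G$. Their
weights $\PP(W=\ell\mid V=k)$ then do not depend on $k$, which contradicts the dependence
of $V$ and $W$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
By Lemma~\ref{lem:main}, proved above, and by symmetry, it suffices to show that the
distribution of $\bY$ determines $(\brho,\balpha)$. The block $\bY_{j_0}$ determines
$\brho$ and the $\balpha_{kj_0}$. Fix $j\neq j_0$ and a Borel set $B$. Toss a fair coin
independently of all the variables, and let $E$ be the event that $\bY_j\in B$ or the coin
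shows heads. Then
\begin{equation}\label{eq:coin}
\PP(V=k\mid E)=\frac{\rho_k}{2\,\PP(E)}
\Big(1+\int_B\phi_j(\by_j;\balpha_{kj})\,d\by_j\Big)>0.
\end{equation}
Both $\PP(E)$ and the distribution of $\bY_{j_0}$ given $E$ are determined. Since
$\bY_{j_0}$ and $E$ are independent given $V$, that distribution is the mixture of the
$\phi_{j_0}(\cdot;\balpha_{kj_0})$ with the positive weights \eqref{eq:coin}, and by
assumption these weights are determined. So $\int_B\phi_j(\cdot;\balpha_{kj})$ is
determined for every $B$, and hence so is $\balpha_{kj}$.
\end{proof}

\end{document}
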